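# Scheduling under an unknown non-reversible energy source: tight bounds for concave and subadditive costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the preemptive scheduling problem of Ngueveu, Artigues and Lopez, in which tasks have time windows and integer demands, and each period costs a nondecreasing function of its total demand. We determine how well one can schedule without knowing this function. Every instance has one schedule that is within a factor 2 of optimal for all concave costs and within a factor 3 for all subadditive costs. It can be computed in pseudo-polynomial time. Both factors are best possible, even for unit-time tasks, piecewise-linear costs and randomized schedules. Moreover, to improve either factor by a fixed $\epsilon>0$, one may have to prepare $B^{\gamma}$ schedules, where $B$ is the total demand and $\gamma>0$ depends only on $\epsilon$. The upper bounds hold against the linear relaxation of the Dantzig-Wolfe extended formulation. Together with a second construction, they place its worst-case integrality gap for concave costs between $1/\ln 2\approx1.44$ and 2.

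**Keywords:** energy-aware scheduling, efficiency functions, simultaneous approximation, lower bounds, integrality gap

**Mathematics Subject Classification:** 90B35, 90C27, 68W25

## 1 Introduction

The energy cost of a schedule depends on the source that supplies it, and a schedule may have to be fixed before that source is known. We consider this situation in the model of Ngueveu, Artigues and Lopez [13]. Preemptive tasks are processed within time windows, and a function $f$ converts the total demand of each period into a cost.

Two kinds of supply motivate our assumptions. The first is a generator with a fixed running cost and a decreasing marginal cost, or a tariff with volume discounts. There $f$ is concave. The second is a bank of units, such as fuel cells, of which as many as needed can be switched on. Whatever the curve of one unit, the cost of the bank is subadditive, because two demands can always be served separately.

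The method of [13] brackets $f$ between two piecewise-linear functions and optimizes for each. In one case no such information is needed. If $f$ is affine with a fixed charge, minimizing the number of active periods is optimal for all values of the coefficients [13, Theorem 3.3]. We ask how far this property extends, and obtain the following results.

First, one schedule is within a factor 2 of the Dantzig-Wolfe bound of [13] for every nondecreasing concave cost, and within a factor 3 for every nondecreasing subadditive cost. Second, neither factor can be improved, even against the integer optimum. Third, for any fixed smaller factor, the worst-case number of schedules that must be prepared jumps from one to at least a positive power of the total demand. Fourth, for concave costs, the optimum can exceed the Dantzig-Wolfe bound by a factor arbitrarily close to $1/\ln2$.

Section 2 reviews related work and Section 3 defines the problem. Section 4 constructs the schedule and Section 5 proves the matching lower bounds. Section 6 treats the integrality gap, and Section 7 concludes.

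## 2 Literature review and origin of the tools

For a known cost function, Ngueveu *et al.* [13] reduce several sources to one, show NP-hardness for a convex cost with two pieces, and solve an extended formulation by branch-and-price. On their benchmark, its linear relaxation averages 99.97% of the best known solution. They give no worst-case bound. Their polynomial case relies on the algorithm of Chang *et al.* [3]. Unit durations with one known concave cost are covered by the dynamic program of Gijswijt *et al.* [5] for clique partitioning of interval graphs.

Goel and Estrin [6] asked for one solution that serves all concave costs in single-sink network design. Goel and Post [7] proved that a tree with ratio 16.95 exists, and noted that they knew of no lower bound. We borrow from these works the reduction to the functions $\min(x,\mu)$.

The general tool for such questions is doubling, developed for incremental problems by Chrobak *et al.* [4] and Lin *et al.* [11]. Unions of optimal sets of geometrically growing sizes lose a factor 4 in size, or $e$ with randomization, and these factors are optimal for medians [4]. Applied to sets of periods, doubling gives the same two factors for concave costs in our problem. We know of no better earlier guarantee. Our factor 2 comes from a different argument, based on local exchanges.

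Small families of solutions that serve a whole class of objectives are called portfolios. Gupta *et al.* [8] study their size for norms. Our Proposition 5.3 adapts a counting argument used for ordered norms by Chakrabarty and Swamy [2].

We also use three classical ideas: systematic sampling [12], the decomposition into alternating sequences that underlies multimodularity [9], and the entropy bound for binary splitting. The constant $1/\ln2$ appears in the related theorem of de Bruijn and Erdős [1] on nested point sets on a circle.

## 3 Problem statement

An instance has periods $\mathcal T=\{1,\dots,T\}$ and $n$ tasks. Task $i$ has a window $W_i$, which is an interval of $\mathcal T$, an integer duration $p_i$ with $1\le p_i\le|W_i|$, and an integer demand $b_i\ge1$. We write $b(D)=\sum_{i\in D}b_i$, $B=\sum_ib_i$ and $x^+=\max(x,0)$.

A *schedule* $\sigma$ runs each task $i$ in $p_i$ distinct periods of $W_i$. The task is *idle* in the other periods of $W_i$. The *load* $L_t$ is the total demand of the tasks running at $t$.

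A *cost function* is a nondecreasing map $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. A jump at 0 is allowed. In the notation of [13], $f$ is the inverse efficiency function $\rho^{-1}$ of the equivalent single source. The cost of $\sigma$ is $c_f(\sigma)=\sum_tf(L_t)$, and its minimum is $\mathrm{OPT}(f)$. We use three classes $\mathcal C\subset\mathcal E\subset\mathcal S$ of cost functions:

- $\mathcal C$: the concave functions;
- $\mathcal E$: those for which the unit cost $f(x)/x$ is nonincreasing;
- $\mathcal S$: the subadditive functions, for which $f(x+x')\le f(x)+f(x')$.

Let $\mathcal L_t$ be the family of all sets of tasks whose windows contain $t$, including the empty set. The linear relaxation of the extended formulation of [13] is

$$\mathrm{LP}(f)=\min\sum_{t}\sum_{l\in\mathcal L_t}f(b(l))\,y_{lt}$$

subject to

$$\sum_{l\in\mathcal L_t}y_{lt}=1\quad\forall t,\qquad \sum_t\sum_{l\in\mathcal L_t:\,i\in l}y_{lt}\ge p_i\quad\forall i,\qquad y\ge0. \tag{1}$$

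Clearly $\mathrm{LP}(f)\le\mathrm{OPT}(f)$. A *$\kappa$-portfolio* for a class is a set of schedules that contains, for each $f$ in the class, a schedule of cost at most $\kappa\,\mathrm{OPT}(f)$.

Table 1 shows that two concave costs need not have a common optimum. The loads $(4,0,4)$ are the only optimal ones for $\min(x,1)$, and the loads $(1,6,1)$ are the only optimal ones for $\min(x,4)$.

| task | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| window | $\{1\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{3\}$ |
| demand | 1 | 3 | 3 | 1 |

Table 1: An instance with unit durations.

Some restriction on $f$ is necessary. Take $n$ tasks of unit duration and unit demand with a common window of $n$ periods. Every schedule loses a factor at least $n$ either for $\min(x,1)$ or for the inclining block rate $x+n^2(x-1)^+$.

## 4 One schedule for all subadditive costs

For a schedule $\sigma$, a number $\mu\ge0$ and a set $O\subseteq\mathcal T$, define

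$$\Phi_\mu(\sigma)=\sum_t\min(L_t,\mu),\qquad h(O)=\sum_ib_i\,(p_i-|O\cap W_i|)^+ .$$

Thus $h(O)$ is the energy that cannot be scheduled inside $O$. Our aim is a schedule with $\Phi_\mu\le2\mu|O|+h(O)$ for all $\mu$ and $O$ at once.

### 4.1 Stable schedules

Fix a level $\lambda>0$ and a tolerance $\delta>0$. A period is *heavy* if $L_t\ge\lambda$ and *light* otherwise. Let $H$ be the set of heavy periods. We use two kinds of task sets:

- $D(s,t)$ consists of the tasks that run at $s$ and are idle at $t$;
- $R(u,V)$ consists of the tasks that run at $u$ and are idle at no period of $H\cup V$.

The schedule is *$(\lambda,\delta)$-stable* if it satisfies the following two conditions. For every light $s$ and every $t\ne s$,

$$b(D(s,t))\le(L_s-L_t)^++\delta. \tag{2}$$

For every heavy $u$ and every set $V$ of at most two light periods,

$$\lambda-b(R(u,V))\le\sum_{v\in V}(\lambda-L_v)+\delta. \tag{3}$$

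Stability can be reached without harming any lower level.

**Proposition 4.1** *Any schedule can be made $(\lambda,\delta)$-stable by at most $T\lambda^2/\delta^2$ moves. Each move takes polynomial time, and none increases $\Phi_\mu$ for any $\mu\le\lambda$.*

**Proof** The potential $\Psi=\int_0^\lambda\Phi_\mu\,d\mu$ lies in $[0,T\lambda^2/2]$, and there are $O(T^3)$ conditions to check. For each violated condition, we give a move that increases no $\Phi_\mu$ with $\mu\le\lambda$ and lowers $\Psi$ by at least $\delta^2/2$.

Suppose that (2) fails. Move the tasks of $D(s,t)$ from $s$ to $t$. Before the move, let
$$a=L_s-b(D(s,t)),\qquad a'=\min(L_s,L_t),\qquad a''=\max(L_s,L_t).$$
Then $a+\delta<a'<\lambda$. The loads $a',a''$ are replaced by $a$ and $a''+a'-a$. By concavity of $\min(\cdot,\mu)$, no $\Phi_\mu$ increases. For $a\le\mu\le a'$, it decreases by $\mu-a$. Hence $\Psi$ falls by at least $\delta^2/2$.

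Suppose that (3) fails. Let $r=b(R(u,V))$ and $w=\sum_{v\in V}(\lambda-L_v)$, so that $w+\delta<\lambda-r$. Move each task that runs at $u$ and is not in $R(u,V)$ from $u$ to a period of $H\cup V$ where it is idle. Consider $\mu=\lambda-\theta$ with $0\le\theta\le\lambda$. The contribution of $u$ to $\Phi_\mu$ falls by $(\mu-r)^+\ge(w+\delta-\theta)^+$. The contributions of the other heavy periods do not change. Those of $V$ rise by at most
$$\sum_{v\in V}(\lambda-L_v-\theta)^+\le(w-\theta)^+.$$
So $\Phi_\mu$ does not increase, and $\Psi$ falls by at least $((w+\delta)^2-w^2)/2\ge\delta^2/2$. ■

### 4.2 From stability to a global bound

Condition (2) limits the demand that can reach a period from one side.

**Proposition 4.2** *In a $(\lambda,\delta)$-stable schedule, let $J$ be a set of light periods whose first or last element is $t$. The tasks whose windows contain $t$ and which run in some period of $J$ have total demand at most $\max_{s\in J}L_s+n\delta$.*

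**Proof** List $J$ as $s_0=t,s_1,s_2,\dots$ by increasing distance from $t$, and let $\ell_k=\max_{j\le k}L_{s_j}$. Among the tasks in question, let $D_k$ contain those that run at $s_k$ but at none of $s_0,\dots,s_{k-1}$. Then $b(D_0)=\ell_0$.

For $k\ge1$, choose $j<k$ with $L_{s_j}=\ell_{k-1}$. A window that contains $t$ and $s_k$ contains $s_j$, so $D_k\subseteq D(s_k,s_j)$. By (2), $b(D_k)\le\ell_k-\ell_{k-1}+\delta$. At most $n$ of the sets $D_k$ are nonempty, and summing over them gives the result. ■

The next statement is the main step.

**Proposition 4.3** *A $(\lambda,\delta)$-stable schedule satisfies $\Phi_\lambda\le2\lambda|O|+h(O)+4nT\delta$ for every $O\subseteq\mathcal T$.*

**Proof** Call task $i$ *large* if $b_i>\delta$. By (2), a large task that runs in a light period is idle at no heavy period. A large task therefore runs in exactly $(p_i-|H\cap W_i|)^+$ light periods. It follows that

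$$\Phi_\lambda\le\lambda|H|+h(H)+nT\delta. \tag{4}$$

*Step 1: alternating sets.* Call $E=\{e_1<\dots<e_m\}\subseteq\mathcal T$ *alternating* if its elements are alternately light and heavy, starting with either kind. Let $E^+$ contain its light elements and $E^-$ its heavy ones. We prove that

$$h(H)-h(H\triangle E)\le2\lambda|E^+|-\lambda|E^-|+3n\delta|E|. \tag{5}$$

Set $e_0=0$ and $e_{m+1}=T+1$. Each $e_a\in E^+$ has two *arms*. The left arm consists of the light periods of $(e_{a-1},e_a]$ and *borders* $e_{a-1}$. The right arm consists of the light periods of $[e_a,e_{a+1})$ and borders $e_{a+1}$. They count as two arms even when both equal $\{e_a\}$.

For an arm $J$ of $e_a$, let $v_J$ be a period of maximum load in $J$. Let $D_J$ be the set of tasks whose windows contain $e_a$ and which run in $J$. Proposition 4.2 gives $b(D_J)\le L_{v_J}+n\delta$.

For $u\in E^-$, let $R_u=R(u,V_u)$, where $V_u=\{v_J:J\text{ borders }u\}$. At most one arm on each side borders $u$, so (3) applies and gives
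$$-b(R_u)\le-\lambda+\sum_{J\text{ borders }u}(\lambda-L_{v_J})+\delta .$$
There are $2|E^+|$ arms, each borders at most one element of $E^-$, and $L_{v_J}<\lambda$. Adding the inequalities yields

$$\sum_Jb(D_J)-\sum_{u\in E^-}b(R_u)\le2\lambda|E^+|-\lambda|E^-|+2n\delta|E|. \tag{6}$$

For a task $i$, let $d_i$ count the arms $J$ with $i\in D_J$, and let $r_i$ count the $u\in E^-$ with $i\in R_u$. Put
$$\Delta_i=(p_i-|H\cap W_i|)^+-(p_i-|(H\triangle E)\cap W_i|)^+ .$$
Since $E$ alternates, the two cardinalities in this formula differ by at most one. We claim that $\Delta_i\le d_i-r_i$ for every large task, and use the following observation.

(∗) If $i\in R_u$ and a neighbour $e$ of $u$ in $E$ lies in $W_i$, then $i\in D_J$ for the arm $J$ of $e$ that borders $u$.

Indeed, $W_i$ contains $u$ and $e$, so it contains $v_J$. By the definition of $R_u$, task $i$ is not idle at $v_J$. We now distinguish three cases.

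- Suppose that $p_i<|H\cap W_i|$. Then $\Delta_i=0$. The task is idle at some heavy period, so $r_i=0$.
- Suppose that $p_i\ge|H\cap W_i|$ and that $E\cap W_i$ is a single heavy period. Then $\Delta_i=-1$ and $r_i\le1$.
- In the remaining case, every heavy element of $E\cap W_i$ has a neighbour in $E\cap W_i$. By (∗), $d_i\ge r_i$, which suffices unless $\Delta_i=1$. If $\Delta_i=1$, then $p_i>|H\cap W_i|$, and $E\cap W_i$ begins and ends with a light element. Both neighbours of each of its heavy elements then lie in $W_i$, so $d_i\ge2r_i$. Also, $i$ runs in a light period, and every light period of $W_i$ lies in an arm of an element of $E^+\cap W_i$. Thus $d_i\ge1$. The two inequalities give $d_i-r_i\ge1$.

This proves the claim. For a task that is not large, we use $\Delta_i\le|E^+|\le d_i-r_i+|E|$. Multiplying by $b_i$, summing over all tasks and applying (6) proves (5).

*Step 2: arbitrary sets.* Let $z(t)=|O\cap[1,t]|-|H\cap[1,t]|$, with $z(0)=0$. For each integer $k$, let $E_k$ be the set of periods $t$ with $\{z(t-1),z(t)\}=\{k-1,k\}$. These sets partition $O\triangle H$. Each is alternating, because upward and downward crossings of a level alternate.

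For a window $W_i=[a,a']$, replacing $H$ by $H\triangle E_k$ changes $|H\cap W_i|$ by
$$\nu_k=\mathbf 1[z(a')\ge k]-\mathbf 1[z(a-1)\ge k].$$
The nonzero $\nu_k$ all have the same sign, and they sum to $|O\cap W_i|-|H\cap W_i|$. The convex function $\chi(x)=(p_i-x)^+$ therefore satisfies
$$\chi(x)-\chi\Big(x+\sum_k\nu_k\Big)\le\sum_k\big(\chi(x)-\chi(x+\nu_k)\big).$$
Take $x=|H\cap W_i|$, multiply by $b_i$ and sum over the tasks. With (5), we obtain
$$h(H)-h(O)\le\sum_k\big(h(H)-h(H\triangle E_k)\big)\le2\lambda|O\setminus H|-\lambda|H\setminus O|+3nT\delta .$$
Combining this with (4) completes the proof. ■

### 4.3 Comparison with the extended formulation

Sets of periods provide lower bounds on fractional solutions too.

**Proposition 4.4** *For every solution $y$ of (1) and every $\mu>0$, some $O\subseteq\mathcal T$ satisfies*
$$\mu|O|+h(O)\le\sum_{t,l}\min(b(l),\mu)\,y_{lt}.$$

**Proof** Let $q_t\in[0,1]$ be the sum of the $y_{lt}$ with $b(l)>\mu$, and write $q(I)=\sum_{t\in I}q_t$. The sets with $b(l)\le\mu$ must cover task $i$ to an extent of at least $(p_i-q(W_i))^+$. The right-hand side is therefore at least

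$$\mu\,q(\mathcal T)+\sum_ib_i\,(p_i-q(W_i))^+. \tag{7}$$

Draw $\theta$ uniformly in $[0,1)$, and put $t$ in $O$ when $\lfloor\theta+q([1,t])\rfloor>\lfloor\theta+q([1,t-1])\rfloor$. For each interval $I$, the count $|O\cap I|$ has mean $q(I)$ and equals $\lfloor q(I)\rfloor$ or $\lceil q(I)\rceil$. The function $(p_i-x)^+$ is affine between consecutive integers. Hence the mean of $\mu|O|+h(O)$ equals (7). ■

We can now state the upper bound.

**Theorem 4.5** *Every instance has a schedule $\sigma$ such that*
$$c_f(\sigma)\le2\,\mathrm{LP}(f)\quad\forall f\in\mathcal C,\qquad c_f(\sigma)\le3\,\mathrm{LP}(f)\quad\forall f\in\mathcal S .$$
*It can be computed in time polynomial in $n$, $T$ and $B$. The factors $2+\epsilon$ and $3+\epsilon$ can be obtained in time polynomial in $n$, $T$, $\log B$ and $1/\epsilon$.*

**Proof** We first construct $\sigma$ such that

$$\Phi_\mu(\sigma)\le\kappa\mu|O|+h(O)\qquad\forall\mu\in\{1,\dots,B\},\ \forall O\subseteq\mathcal T, \tag{8}$$

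with $\kappa=2$ in the exact version and $2\le\kappa\le2+\epsilon$ in the approximate one.

For the exact version, start from any schedule. Apply Proposition 4.1 for $\lambda=1,2,\dots,B$, in this order, with $\delta=1/(5nT)$. Proposition 4.3 holds at the end of stage $\lambda$, and later stages do not increase $\Phi_\lambda$. The error $4nT\delta$ is less than 1 and all other terms are integers. This gives (8) with $\kappa=2$.

For the approximate version, take a rational $\eta>0$. Use the levels $\lambda=(1+\eta)^j$ for $j=0,\dots,\lceil\log_{1+\eta}B\rceil$, with $\delta=\eta\lambda/(2nT)$. Each stage makes at most $4n^2T^3/\eta^2$ moves. Given $\mu$, let $\lambda$ be the first level that is at least $\mu$. If $O\neq\emptyset$, then
$$\Phi_\mu\le\Phi_\lambda\le2\lambda|O|+h(O)+2\eta\lambda\le2(1+\eta)^2\mu|O|+h(O).$$
If $O=\emptyset$, then $\Phi_\mu\le\sum_ib_ip_i=h(O)$. So (8) holds with $\kappa=2(1+\eta)^2$, and it suffices to choose $\eta$ of order $\epsilon$.

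Now let $y$ satisfy (1) and let $f\in\mathcal C$. On $[0,B]$, the linear interpolation of $f$ at the integers is at most $f$. It has the form $\sum_{\mu=1}^Ba_\mu\min(x,\mu)$ with all $a_\mu\ge0$. By (8) and Proposition 4.4, applied at $\kappa\mu$,

$$c_f(\sigma)=\sum_\mu a_\mu\Phi_\mu(\sigma)\le\sum_{t,l}y_{lt}\sum_\mu a_\mu\min(b(l),\kappa\mu)\le\sum_{t,l}y_{lt}\,\kappa f\!\left(\frac{b(l)}{\kappa}\right). \tag{9}$$

Since $f$ is nondecreasing, $c_f(\sigma)\le\kappa\,\mathrm{LP}(f)$.

Finally, let $f\in\mathcal S$. Define $\hat f(0)=0$ and $\hat f(x)=\inf_{z>0}f(z)(1+x/z)$ for $x>0$. Then $\hat f\in\mathcal C$. We have $f\le\hat f$, because $f(x)\le\lceil x/z\rceil f(z)$. The choice $z=x$ gives $\kappa\hat f(x/\kappa)\le(\kappa+1)f(x)$. Applying (9) to $\hat f$ yields $c_f(\sigma)\le(\kappa+1)\mathrm{LP}(f)$. ■

Inequality (9) is sharper for particular functions. With $\kappa=2$, it gives the factor $2^{1-\alpha}$ for all the costs $x^\alpha$, $0<\alpha\le1$, at once.

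One schedule with these guarantees has a simple description. Minimize the number of periods of load at least 1, then, subject to this, the number of periods of load at least 2, and so on. This minimizes $(\Phi_1,\dots,\Phi_B)$ lexicographically. As $\Phi_\mu$ is affine in $\mu$ between consecutive integers, any move of Proposition 4.1 at an integer level $\lambda\le B$ would lower this vector. The schedule is therefore stable at all these levels, and it satisfies (8) with $\kappa=2$. Thus the rule of [13, Theorem 3.3], with suitable tie-breaking, serves all subadditive costs.

## 5 Matching lower bounds

### 5.1 A binary tree instance

For $K\ge2$, we define an instance $I_K$ in which all durations are 1. The periods are the $2^K-1$ nodes of a complete binary tree, with depths $0,\dots,K-1$. They are listed in symmetric order: left subtree, node, right subtree. Let $N=4K+2$ and $\beta_k=N^{K-1-k}$.

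- Each node $v$ of depth $k$ has two *tree tasks* of depth $k$ and demand $\beta_k$. One window consists of $v$ and its left subtree, and the other of $v$ and its right subtree. Let $B_0$ be the total demand of all tree tasks.
- There are $2^{K-1}$ *free tasks*, each with window $\mathcal T$ and demand $KB_0$. Their total demand is $F=2^{K-1}KB_0$.

The two tasks of a node can share a period, but then they share it with no deeper task. This conflict yields the factor 2. The free tasks should be spread over a number of periods that depends on the cost function, and this raises the factor to 3.

For $k=0,\dots,K-1$, define
$$\varphi_k(x)=2^{-k}\min(x/\beta_k,1),\qquad\psi_k(x)=\max(\varphi_k(x),x/F).$$
Then $\varphi_k\in\mathcal C$ and $\psi_k\in\mathcal E$. Since $2^{-k}F\ge\beta_k$, we have

$$\psi_k(x)=\varphi_k(x)+(x/F-2^{-k})^+. \tag{10}$$

**Proposition 5.1** *On $I_K$, we have $\mathrm{OPT}(\varphi_k)\le\mathrm{OPT}(\psi_k)\le1+2/K$ for every $k$. Every schedule $\sigma$ satisfies*
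$$\sum_kc_{\varphi_k}(\sigma)\ge2K-2,\qquad\sum_kc_{\psi_k}(\sigma)\ge3K-\log_2K-7 .$$

**Proof** Fix $k$. The window of each tree task of depth at most $k$ contains a node of depth $k$. Run the task there. Divide the free tasks equally among the $2^k$ nodes of depth $k$, and run the deeper tasks anywhere in their windows. Under $\varphi_k$, the nodes of depth $k$ cost at most 1 in total. The other periods cost at most
$$2^{-k}\sum_{j>k}2^{j+1}\frac{\beta_j}{\beta_k}\le2\sum_{m\ge1}(2/N)^m=\frac1K .$$
The free tasks put a load of at most $2^{-k}F$ on each period. So the last term of (10) adds at most $B_0/F\le1/K$.

Now fix any schedule. Give each tree task of depth $j$ the weight $\omega_j=2^{-j}-2^{-K}$. The total weight is $\sum_j2^{j+1}\omega_j\ge2K-2$. A period $t$ of depth $d$ lies in the window of one tree task of each depth $j<d$, two of depth $d$, and none of greater depth. Suppose that some tree task runs at $t$, and let $k$ be the least depth of such a task. The weight running at $t$ is at most
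$$\sum_{j=k}^{d-1}\omega_j+2\omega_d\le2^{1-k}-2^{1-K}=\sum_{j=k}^{K-1}2^{-j}\le\sum_j\varphi_j(L_t).$$
The last inequality holds because $L_t\ge\beta_k\ge\beta_j$ for $j\ge k$. Summing over $t$ proves the first lower bound.

For the second, let $m$ be the number of periods that contain a free task. Each costs at least 1 under $\psi_0$, so we may assume $m<3K$. These periods have total load at least $F$. Hence
$$\sum_k\sum_t(L_t/F-2^{-k})^+\ge\sum_k(1-m2^{-k})^+\ge K-\lceil\log_2m\rceil-2\ge K-\log_2K-5 .$$
By (10), adding the first lower bound gives the second. ■

### 5.2 The number of schedules needed below the thresholds

Proposition 5.1 already shows that one schedule cannot beat 2 or 3. Copies of $I_K$ at different scales give a stronger conclusion.

**Theorem 5.2** *Let $(\mathcal F,\kappa)$ be $(\mathcal C,2)$ or $(\mathcal E,3)$, and let $0<\epsilon\le1$. There are $\gamma>0$ and arbitrarily large instances, with unit durations and $B\ge n\ge T$, on which:*

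1. *every $(\kappa-\epsilon)$-portfolio for $\mathcal F$ contains at least $B^\gamma$ schedules;*
2. *for every random schedule $\sigma$, some $f\in\mathcal F$ has $\mathbb E\,c_f(\sigma)>(\kappa-\epsilon)\mathrm{OPT}(f)$.*

*Both statements remain true when $\mathcal F$ is restricted to its continuous piecewise-linear members.*

**Proof** Let $\eta=\epsilon/10$. Take $g_k=\varphi_k$ if $\kappa=2$, and $g_k=\min(\psi_k,2)$ if $\kappa=3$. Then $g_k\in\mathcal F$ and $g_k(x)\le\min(x,2)$. Let $T_1$ and $B_1$ be the horizon and total demand of $I_K$. As $B_1\le2F$, the truncation at 2 changes no cost on $I_K$. By Proposition 5.1, we can fix $K$ so that, on $I_K$,

$$\mathrm{OPT}(g_k)\le1+\eta\quad\forall k,\qquad\frac1K\sum_kc_{g_k}(\sigma)\ge\kappa-\eta\quad\forall\sigma. \tag{11}$$

Fix an integer $\Gamma\ge1+(2T_1+B_1)/\eta$, and let $M\ge1$. For $j=1,\dots,M$, group $j$ consists of $\Gamma^{M-j}$ copies of $I_K$ with demands multiplied by $\Gamma^{2j}$. Place all copies one after another in time. The resulting instance has
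$$T\le n\le B\le2B_1\Gamma^{2M}\le\Gamma^{4M}.$$
For $\mathbf k\in\{0,\dots,K-1\}^M$, define
$$f_{\mathbf k}(x)=\sum_{j=1}^M\Gamma^j\,g_{k_j}(x/\Gamma^{2j}).$$
This is a continuous piecewise-linear member of $\mathcal F$.

Schedule each copy in group $j$ according to an optimum of $I_K$ for $g_{k_j}$. On this copy, term $j$ of $f_{\mathbf k}$ costs at most $(1+\eta)\Gamma^j$. A term $i<j$ costs at most $2T_1\Gamma^i$, and a term $i>j$ costs at most $B_1\Gamma^{2j-i}$. The terms other than $j$ total at most $\Gamma^j(2T_1+B_1)/(\Gamma-1)\le\eta\Gamma^j$. Therefore $\mathrm{OPT}(f_{\mathbf k})\le(1+2\eta)M\Gamma^M$. Since $\kappa\le3$, this implies

$$(\kappa-\epsilon)\,\mathrm{OPT}(f_{\mathbf k})\le(\kappa-2\eta)M\Gamma^M. \tag{12}$$

Now fix a schedule $\sigma$ and draw $\mathbf k$ uniformly. Each copy in group $j$ defines a schedule of $I_K$. Let $X_j$ be the average cost of these schedules under $g_{k_j}$. Keeping only term $j$ on group $j$ gives
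$$c_{f_{\mathbf k}}(\sigma)\ge\Gamma^M\sum_jX_j .$$
The variables $X_j$ are independent and lie in $[0,2T_1]$. By (11), each has mean at least $\kappa-\eta$. So every schedule has mean cost at least $(\kappa-\eta)M\Gamma^M$. Averaging over a random schedule and comparing with (12) proves statement 2.

For statement 1, we use Hoeffding's inequality [10]: a sum of $M$ independent variables in $[0,A]$ falls at least $\eta M$ below its mean with probability at most $\exp(-2\eta^2M/A^2)$. By (12), a fixed schedule is thus within $\kappa-\epsilon$ of optimal for at most a fraction $\exp(-\eta^2M/(2T_1^2))$ of the vectors $\mathbf k$. A portfolio must serve all of them. Its size is at least
$$\exp\big(\eta^2M/(2T_1^2)\big)\ge B^\gamma,\qquad\text{where }\gamma=\frac{\eta^2}{8T_1^2\ln\Gamma}.\quad ■$$

Since $\mathcal E\subset\mathcal S$, both factors of Theorem 4.5 are optimal. For $\mathcal C$ and $\mathcal E$, the growth in $B$ is also correct up to the exponent.

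**Proposition 5.3** *For $0<\epsilon\le1$, every instance has a $(1+\epsilon)$-portfolio for $\mathcal E$ with at most $B^{4/\epsilon}$ schedules.*

**Proof** Let $q=(1+\epsilon)^{1/4}$, and scale each nonzero $f\in\mathcal E$ so that $f(1)=1$. Record the integers $a_j=\lfloor\log_qf(q^j)\rfloor$ for $0\le j\le\log_qB$. We have $a_0=0$ and $a_{j+1}-a_j\in\{0,1\}$. So at most $2^{\log_qB}\le B^{4/\epsilon}$ sequences occur.

For $q^j\le x<q^{j+1}$, we have $q^{a_j}\le f(x)<q^{a_j+2}$. Two functions with the same sequence thus differ by a factor at most $q^2$ on $[1,B]$. An optimal schedule for one is within $q^4=1+\epsilon$ of optimal for the other. It suffices to keep one schedule per sequence. ■

Consider a deterministic method that sees a concave cost only through a finite description, such as a pair of piecewise-linear bounds. Theorem 4.5 shows that it needs no information to reach the factor 2. For any fixed factor strictly between 1 and 2, Theorem 5.2 and Proposition 5.3 show that $\Theta(\log B)$ bits are necessary and sufficient in the worst case, if running time is unrestricted.

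## 6 Integrality gap of the extended formulation

We finally show that the Dantzig-Wolfe bound can be far from the optimum for one known concave cost.

**Theorem 6.1** *The supremum of $\mathrm{OPT}(f)/\mathrm{LP}(f)$ over all instances and all nonzero $f\in\mathcal C$ lies in $[1/\ln2,\,2]$. The lower bound holds for unit durations and piecewise-linear costs.*

**Proof** The upper bound follows from Theorem 4.5. For the lower bound, create one unit-time task for every nonempty interval $W\subseteq\mathcal T$, with window $W$ and demand $(|W|+1)^T$. Thus $n=T(T+1)/2$. Let $f$ be the linear interpolation of $x^{1/T}$ at the integers of $[0,B]$, extended by a constant beyond $B$.

Fix a schedule. We show by induction on $m\ge1$ that any interval $I$ of $m-1$ periods costs at least $m\log_2m$. The case $m=1$ is trivial. For $m>1$, the task with window $I$ runs in a period that costs at least $m$. This period splits $I$ into intervals of $a-1$ and $m-a-1$ periods, for some $1\le a<m$. By induction and convexity, $I$ costs at least
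$$m+a\log_2a+(m-a)\log_2(m-a)\ge m\log_2m .$$
Hence $\mathrm{OPT}(f)\ge(T+1)\log_2(T+1)$.

For a fractional solution, let $l(t,k)$ be the set of tasks whose windows contain $t$ and have at most $k$ periods. At time $t$, give it weight $1/k-1/(k+1)$ for $1\le k<T$, and weight $1/T$ for $k=T$. These weights sum to 1. A task with window $W$ receives $1/|W|$ in each period of $W$, so (1) holds. Since $f(b(l(t,k)))\le n^{1/T}(k+1)$,
$$\mathrm{LP}(f)\le n^{1/T}\,T\Big(\sum_{k<T}\frac1k+\frac{T+1}{T}\Big)\le n^{1/T}\,T(\ln T+2).$$
As $T\to\infty$, we have $n^{1/T}\to1$, and the ratio of the two bounds tends to $1/\ln2$. ■

## 7 Conclusions

For preemptive tasks with time windows, the worst-case price of not knowing the energy cost function is exactly 2 for nondecreasing concave costs and exactly 3 for nondecreasing subadditive costs. One schedule attains both factors. Randomization does not improve them, and any fixed improvement requires polynomially many schedules in the worst case. For concave costs, the Dantzig-Wolfe bound is always at least half of the optimum, and it can fall below 70% of it.

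We have not determined the exact integrality gap within $[1/\ln2,2]$. Our lower-bound instances use demands of very different magnitudes, so better factors may hold when the demands are comparable. It also remains open whether the exact factors 2 and 3 can be reached in time polynomial in $n$, $T$ and $\log B$.
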